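# Quantum Random Access Memory with Sublinear Spacetime Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum learning algorithms read classical data in superposition. For a table of $N$ bits, the known circuits for this task have spacetime volume (qubits times depth) essentially $N$ per query, so a fast query needs about one qubit for every stored bit. We show that this is unnecessary when queries are repeated, even if each depends on the previous ones. First, for $M$ records of $b\ge\sqrt M$ bits, we implement every query exactly in polylogarithmic depth on $\tilde O(b\sqrt M)$ qubits. Next, we prove that this volume is optimal up to logarithmic factors, against all adaptive schemes with free preprocessing, and we determine the optimal depth when fewer qubits are available. For single-bit records, polylogarithmic depth is possible with $\tilde O(N^{2/3})$ qubits and requires $\tilde\Omega(N^{1/2})$. The construction uses ordinary gates, measurements, and a classical controller that performs $\tilde O(N)$ bit operations per query. Finally, we apply it to local training in quantum federated learning.

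## I. Introduction

Training data are classical, and a quantum learning algorithm has to read them before it can accelerate anything. The usual assumption is a quantum random access memory (QRAM) [2], which answers a query in superposition in polylogarithmic time. The federated learning framework of Yu, Gao and Lin [1] is an instructive case. Each client keeps a static data set in QRAM and queries it throughout training. The model parameters change in every iteration, and the authors accept a slower algorithm in order to keep them out of the memory. Their distinction suggests a question: how much quantum hardware is needed to serve many successive queries to the same table?

Existing circuits give a discouraging answer. In 2018, Babbush et al. gave a lookup circuit with few qubits and linear depth [3]. Later constructions exchanged depth for qubits [4], [5] and lowered the non-Clifford cost [4], [6], but the product of qubits and depth stayed essentially linear in the table size $N$. In 2023, Jaques and Rattew stressed that a lookup circuit needs essentially $N$ gates, and that a processor with active error correction pays for its idle qubits as well [7]. The measure that reflects both costs is spacetime volume.

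Two ways around this obstacle have been studied. One is to add hardware. In 2025, Dalzell et al. reduced the fault-tolerant cost of a query to $\operatorname{polylog}N$, using $\tilde O(N)$ classical work and a separate physical QRAM of size $\Omega(N)$ [8]. The protocol of Shen and Choi also starts from a noisy QRAM [9], while Cesa et al. consume a resource state on order $N$ qubits [10]. Ref. [11] is a recent survey.

The other way is amortization. Many *simultaneous* queries cost little more than one [12], [13]. For *successive* queries, Huggins, Khattar and Wiebe saved almost a factor of two with precomputed resource states, and asked whether two is the limit [14].

In this paper, we show that the volume of successive queries can be reduced by a polynomial factor, and we find the best factor for long records. Let the table have $M$ records of $b$ bits.

| Records | Volume of known circuits | Volume achieved here | Lower bound proved here |
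|---|---|---|---|
| $b\ge\sqrt M$ | $\tilde\Theta(Mb)$ | $\tilde O(b\sqrt M)$ | $\tilde\Omega(b\sqrt M)$ |
| any $b$ | $\tilde\Theta(Mb)$ | $\tilde O(bM^{2/3})$ | $\tilde\Omega(b\sqrt M)$ |

Both upper bounds are exact, have polylogarithmic depth, and include the production and storage of all resource states. More generally, with $S$ qubits, where $S$ ranges from about $b$ to about $b\min\{b,\sqrt M\}$, the optimal depth is $\tilde\Theta(Mb^2/S^2)$. Depth thus falls with the *square* of the number of qubits.

The construction draws on three earlier ideas. Consuming a resource state and then applying a smaller correction is the approach of [8], [14]. Batching lookups by sorting is due to Beals et al. [12]. Shifting a random set so that it passes through a secret address comes from the private information retrieval scheme of Corrigan-Gibbs and Kogan [15], and sets with one point in each row are used in [16]. We turn this shift into a coherent operation whose measurement leaves only two small corrections, and we arrange production so that the processor never holds the whole table.

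The model is set out in Sec. II and the scheme in Sec. III. Sec. IV proves the upper and lower bounds. Sec. V treats federated training, and Sec. VI concludes.

## II. Review of Quantum Access to Classical Data

A table is a function $W:\{0,1\}^m\to\{0,1\}^b$. We put $M=2^m$ and $N=Mb$. A query is the unitary
$$O_W:|x\rangle|a\rangle\longmapsto|x\rangle|a\oplus W(x)\rangle. \tag{1}$$
Throughout, $b\le M^{O(1)}$, logarithms have base two, and a tilde hides powers of $\log M$. A *scheme* for implementing Eq. (1) has the following parts.

*A) Processor.* There are $S$ qubits, of which $m+b$ form the *port* on which Eq. (1) acts. An *operation* is either a gate or a single-qubit computational-basis measurement followed by a reset to $|0\rangle$. Gates come from a fixed finite set, act on at most three qubits, and include NOT, Hadamard, CNOT and Toffoli. Any qubits may interact.

*B) Controller.* A classical computer holds $W$. It chooses operations according to $W$, its random coins and all earlier measurement outcomes.

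*C) Queries.* After a one-time setup, the scheme serves queries one at a time, each with a bounded number of operations. Between queries the user acts arbitrarily on the port and a private system. The scheme is *exact* if, for every sequence of outcomes, each query applies $O_W$ up to a global phase.

*D) Costs.* All operations after the setup are charged to queries. We write $G$ for the number of operations per query, and $d$ for the number of layers of operations on disjoint qubits. The *volume* is $V=Sd$, so $G\le V$. Classical work is reported separately.

We use two standard tools. The first is reversible simulation [17]. A Boolean circuit of size $s$ and depth $\ell$ for a function $g$ yields the map $|u\rangle|v\rangle\mapsto|u\rangle|v\oplus g(u)\rangle$ with $O(s)$ gates, $O(s)$ clean ancillas and depth $O(\ell\log s)$. The second is a bounded-space form of the parallel lookup of [12], proved in Appendix A.

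**Lemma 1.** *Let $T$ be a table known to the controller, with $L\le2M$ entries of $\beta\le M^{O(1)}$ bits. Let $K\le P\le L$, where $P$ and $L$ are powers of two. Then $O_T^{\otimes K}$ can be implemented exactly with $\tilde O(P\beta)$ qubits, $\tilde O(L\beta)$ gates and depth $\tilde O(L/P)$.*

## III. Quantum Random Access Based on Tickets

Arrange the records in $R$ rows and $C=2^c$ columns, with $RC=M$. An address is a pair $(p,q)$ with $p\in\{0,\dots,R-1\}$ and $q\in\{0,1\}^c$, and its record is $W_p(q)$. For $s\in\{0,1\}^b$, let $\sigma(s)$ be the shift $|v\rangle\mapsto|v\oplus s\rangle$.

### A. Ticket preparation and initialization

Fix a $b$-qubit state $|\varphi\rangle$, which will be either $|0^b\rangle$ or, for $b=1$, $|-\rangle$. A *ticket* is the state
$$|\Gamma\rangle=C^{-R/2}\sum_{y_0,\dots,y_{R-1}\in\{0,1\}^c}|y_0,\dots,y_{R-1}\rangle_I\otimes\sigma\Big(\bigoplus_{i=0}^{R-1}W_i(y_i)\Big)|\varphi\rangle_F. \tag{2}$$
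It selects one record from each row, in superposition, and keeps only their sum. It occupies $Rc+b$ qubits.

Each query will consume one ticket. Preparing a ticket alone would cost as much as scanning the table, so we keep $R$ tickets at different stages of completion. Round $t=0,1,2,\dots$ consists of three steps.

$(A1)$ Create a blank ticket $|+\rangle^{\otimes Rc}|\varphi\rangle$.

$(A2)$ Let $i=t\bmod R$. In every stored ticket, add $W_i(y_i)$ to $F$. All these additions are done by one use of Lemma 1 on the row $W_i$.

$(A3)$ If $t\ge R-1$, release the oldest ticket for use by a query.

The released ticket has passed through $R$ consecutive rounds. It has therefore received every row exactly once and is in the state (2). Step $(A2)$ acts as a tensor product on the tickets, so they are not entangled with one another or with the user.

Rounds $0,\dots,R-2$ form the setup. Each later round is charged to the query that it serves.

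### B. Loading a record by consuming one ticket

Let the address register hold $|p,q\rangle$, possibly in superposition and entangled with other registers.

$(B1)$ Compute $\delta=y_p\oplus q$ in a fresh register $\Delta$.

$(B2)$ For every $i\ne p$, replace $y_i$ by $y_i\oplus\delta$.

$(B3)$ Measure $I$, obtaining $z=(z_0,\dots,z_{R-1})$.

$(B4)$ The controller computes the two tables
$$A_z(\delta)=\bigoplus_{i=0}^{R-1}W_i(z_i\oplus\delta),\qquad B_z(p)=W_p(z_p). \tag{3}$$
They have $C$ and $R$ entries, respectively. Using Lemma 1, add $A_z(\delta)$ and $B_z(p)$ to $F$.

$(B5)$ Add $z_p\oplus q$ to $\Delta$, using a lookup in the table $p\mapsto z_p$.

**Lemma 2.** *For every outcome $z$, steps $(B1)$–$(B5)$ return $\Delta$ to zero and act as $C^{-R/2}$ times the isometry*
$$|p,q\rangle\longmapsto|p,q\rangle\otimes\sigma\big(W_p(q)\big)|\varphi\rangle_F. \tag{4}$$

*Proof.* Fix $(p,q)$. Steps $(B1)$ and $(B2)$ send $y$ to the string $z$ with
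$$z_p=y_p,\qquad z_i=y_i\oplus y_p\oplus q\quad(i\ne p).$$
This map is a bijection. Its inverse is $y_p=z_p$ and $y_i=z_i\oplus\delta$ for $i\neq p$, where $\delta=z_p\oplus q$. Hence exactly one term of Eq. (2) is consistent with the outcome $z$. Its amplitude is $C^{-R/2}$, and in it $\Delta$ holds $z_p\oplus q$.

Since $z_p\oplus\delta=q$, the sum in this term is
$$\begin{aligned}\bigoplus_iW_i(y_i)&=W_p(z_p)\oplus\bigoplus_{i\ne p}W_i(z_i\oplus\delta)\\&=B_z(p)\oplus A_z(\delta)\oplus W_p(q).\end{aligned} \tag{5}$$
Step $(B4)$ cancels the first two summands, and step $(B5)$ clears $\Delta$. The amplitude does not depend on $(p,q)$, so the claim extends to all inputs by linearity. ∎

In particular, $z$ is uniformly distributed whatever the address is. Appendix B gives an example.

### C. Completing the query and updating the table

There are two ways to pass from Eq. (4) to Eq. (1).

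$(C1)$ *Long records.* Take $|\varphi\rangle=|0^b\rangle$, so that Lemma 2 leaves $W(x)$ in $F$. Add $F$ to the data register of the port. Then apply Hadamard gates to $F$ and measure it. For the outcome $u\in\{0,1\}^b$, a basis input has become
$$2^{-b/2}(-1)^{u\cdot W(x)}|x\rangle|a\oplus W(x)\rangle.$$
Remove the sign by a lookup in the one-bit table $x\mapsto u\cdot W(x)$, with a target qubit in the state $|-\rangle$.

$(C2)$ *Short records.* Let $W^{(j)}(x)$ be the $j$th bit of $W(x)$. For each $j$, run a separate copy of Secs. III-A and III-B with $|\varphi\rangle=|-\rangle$ on the table
$$(x,a_j)\longmapsto a_jW^{(j)}(x),$$
which has $2M$ one-bit entries. By Lemma 2, this applies the phase $(-1)^{a_jW^{(j)}(x)}$ and leaves $F$ unentangled. Hadamard gates on $a_j$ before and after turn the phase into $a_j\mapsto a_j\oplus W^{(j)}(x)$. The $b$ copies run in parallel on CNOT copies of $x$, which are then uncomputed.

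In both cases the query is exact, and the qubits of the spent ticket are reset and reused.

$(C3)$ *Updating a record.* To replace $W_p(q)$ by $W_p(q)\oplus e$, take every stored ticket that has already received row $p$. Add $e$ to its register $F$, conditioned on $y_p=q$. The tickets are then exactly those that the new table would have produced.

## IV. Analysis

### A. Complexity of the scheme

**Theorem 1.** *Let $R$ be a power of two.*

*(a) If $R\le\min\{b,\sqrt M\}$, there is an exact scheme with*
$$S=\tilde O(Rb),\qquad G=\tilde O(Mb/R),\qquad d=\tilde O(M/R^2).$$

*(b) If $R\le M^{1/3}$, there is an exact scheme with*
$$S=\tilde O(R^2b),\qquad G=\tilde O(Mb/R),\qquad d=\tilde O(M/R^3).$$

*The bounds hold for each of an unlimited number of queries. The setup takes $\tilde O(Mb)$ operations and at most $R$ times the stated depth. Updating a record takes $\tilde O(Rb)$ operations. The controller performs $\tilde O(Mb)$ bit operations per query.*

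*Proof.* Steps $(B1)$ and $(B2)$ are a selection among $R$ short registers and $R$ conditional additions. By reversible simulation they take $\tilde O(R)$ gates and qubits and polylogarithmic depth. The same holds for $(B5)$, by Lemma 1 with $P=L=R$.

(a) Use $(C1)$. At most $R$ tickets exist at any time. They occupy $R(Rc+b)=\tilde O(Rb)$ qubits, since $R\le b$. The remaining work, apart from $\tilde O(R+b)$ operations in constant depth, consists of four uses of Lemma 1:

| Lookup | $L$ | $\beta$ | $K$ | $P$ | Gates | Depth |
|---|---|---|---|---|---|---|
| $W_i$ in $(A2)$ | $C$ | $b$ | $\le R$ | $R$ | $\tilde O(Cb)$ | $\tilde O(C/R)$ |
| $A_z$ | $C$ | $b$ | $1$ | $R$ | $\tilde O(Cb)$ | $\tilde O(C/R)$ |
| $B_z$ | $R$ | $b$ | $1$ | $R$ | $\tilde O(Rb)$ | $\tilde O(1)$ |
| $u\cdot W$ | $M$ | $1$ | $1$ | $R^2$ | $\tilde O(M)$ | $\tilde O(M/R^2)$ |

Here $C=M/R\ge R$, $M\le Mb/R$ and $R^2\le Rb$. So every line uses $\tilde O(Rb)$ qubits, $\tilde O(Mb/R)$ gates and depth $\tilde O(M/R^2)$.

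(b) Use $(C2)$ and consider one of the $b$ copies. Now $C=2M/R\ge R^2$, and the tickets occupy $\tilde O(R^2)$ qubits. Only the first three lookups occur, with $\beta=1$. Taking $P=R^2$ in the first two gives $\tilde O(R^2)$ qubits, $\tilde O(M/R)$ gates and depth $\tilde O(M/R^3)$. Running $b$ copies multiplies the qubits and gates by $b$.

In both cases the setup is $R-1$ rounds, and $(C3)$ touches at most $R$ tickets per table. The controller computes Eq. (3) and $u\cdot W$ with a constant number of passes over the table, and generates the list of operations. ∎

### B. Lower bound for arbitrary schemes

The lower bound allows arbitrary setup, unlimited classical computation and constant error in every query. It uses a single test. The user submits $|+\rangle^{\otimes m}|0^b\rangle$ to each query and keeps the output. The ideal output is
$$|\Psi_W\rangle=M^{-1/2}\sum_x|x\rangle|W(x)\rangle.$$
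Call a scheme *valid* if, for every $W$, each output $\rho$ in this test satisfies $\langle\Psi_W|\rho|\Psi_W\rangle\ge1-10^{-4}$. Here $\rho$ is averaged over the coins and outcomes of the controller.

**Theorem 2.** *Consider a valid scheme on $S$ qubits, and any $k=\lceil3S/b\rceil$ consecutive queries of the test. Let $G$ be their expected number of operations per query, for a uniformly random table. Then*
$$\kappa(G+1)+m+b\ \ge\ \frac{Mb^2}{12S},\qquad \kappa=3\log S+O(1). \tag{6}$$

The idea is that coherence hides the addresses from the controller, so its instructions cannot concentrate on the records being read. The stored qubits can supply only about $S/b$ records. To supply more, the instructions must describe a constant fraction of the table.

We use three known facts.

1. *Holevo bound* [18]. Measuring an ensemble supported on a space of dimension $2^S$ gives at most $S$ bits of information about its label.
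2. *Gentle measurement* [18]. If $\Pi$ is a projector and $\operatorname{tr}\Pi\rho\ge1-\varepsilon$, then $\rho$ is within trace distance $\sqrt\varepsilon$ of $\Pi\rho\Pi/\operatorname{tr}\Pi\rho$.
3. *Continuity of conditional entropy* [19]. Suppose the finite random pairs $(U,E)$ and $(U',E')$ are within total variation distance $\theta\le1/2$, and $U,U'\in\{0,1\}^b$. Then $|H(U|E)-H(U'|E')|\le\theta b+h(\theta)$, where $h$ is the binary entropy.

For $\theta=0.01$, the last quantity is at most $\eta:=b/10$.

*Proof of Theorem 2.* Let $\tau$ list the operations performed during the $k$ queries, with their measurement outcomes and a marker after each query. Each item can be written with $\kappa$ bits. The encoding is prefix-free because it ends at the $k$th marker. Hence
$$H(\tau)\le k\kappa(G+1). \tag{7}$$
After the last query, measure the $k$ outputs in the computational basis. Let $X=(X_1,\dots,X_k)$ be the addresses and $Y=(Y_1,\dots,Y_k)$ the data.

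*Step 1: given $\tau$ and $X$, the data carry at most $S$ bits about $W$.* A value of $\tau$ determines a linear operator $K_\tau$ from the initial $S$ qubits to the final qubits and the $k$ outputs. It is the product of the listed gates, the operators $|0\rangle\langle o|$ for the listed outcomes $o$, and the fixed isometries by which the user replaces the port. This operator does not depend on $W$.

Conditioned on $W$ and $\tau$, the final state is proportional to $K_\tau\rho_{W,\tau}K_\tau^\dagger$. Here $\rho_{W,\tau}$ is a positive operator that accounts for the earlier history and the choices of the controller. Conditioned also on $X=x$, the state is supported on the range of $(\langle x|\otimes\mathbb 1)K_\tau$. This range depends only on $(\tau,x)$ and has dimension at most $2^S$. The Holevo bound gives
$$I(W;Y\mid\tau,X)\le S. \tag{8}$$

*Step 2: each address is almost independent of the table and the side information.* Put
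$$E_j=\big(\tau,\ (X_i)_{i\ne j},\ (Y_i)_{i<j}\big).$$
Fix $W$, and consider the joint state of $\tau$ and all outputs before they are measured. Apply gentle measurement to the projector onto $|\Psi_W\rangle$ on output $j$. It shows that this state is within $0.01$ of a product of $|\Psi_W\rangle\langle\Psi_W|$ with some state of the other registers.

Measuring and averaging over $W$, we find that $(W,E_j,X_j,Y_j)$ is within total variation distance $0.01$ of a tuple $(W,E',X',Y')$. In that tuple $X'$ is uniform and independent of $(W,E')$, and $Y'=W(X')$.

*Step 3: each output reveals a typical record.* Since $H(Y'|W,E',X')=0$, continuity gives
$$H(Y_j\mid W,E_j,X_j)\le\eta. \tag{9}$$
Using continuity twice more, and then subadditivity,
$$\begin{aligned}H(Y_j\mid E_j,X_j)&\ge\frac1M\sum_xH(W(x)\mid E')-\eta\\&\ge\frac1M\sum_xH(W(x)\mid E_j)-2\eta\\&\ge\frac{H(W\mid E_j)}M-2\eta\ \ge\ b-\frac{H(E_j)}M-2\eta.\end{aligned} \tag{10}$$

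By Eq. (7), $H(E_j)\le\Lambda:=k\,[\kappa(G+1)+m+b]$. The chain rule and Eqs. (8)–(10) now give
$$S\ \ge\ \sum_{j=1}^kI(W;Y_j\mid E_j,X_j)\ \ge\ k\Big(b-3\eta-\frac\Lambda M\Big).$$
Since $S/k\le b/3$ and $3\eta\le b/3$, we obtain $\Lambda\ge Mb/3$. Finally, $S\ge b$ implies $k\le4S/b$, and Eq. (6) follows. ∎

The theorem applies to every block of $k$ queries, so it also bounds amortized cost. Combining the two theorems gives the main result.

**Theorem 3.**

*(i) For $b\ge\sqrt M$, the minimum volume per query is $\tilde\Theta(b\sqrt M)$. It is attained by an exact scheme of polylogarithmic depth.*

*(ii) For every power of two $R\le\min\{b,\sqrt M\}$, the operation count and depth in Theorem 1(a) are optimal, up to logarithmic factors, among valid schemes on $\tilde O(Rb)$ qubits.*

*(iii) For every $b$, polylogarithmic depth is achievable with $\tilde O(bM^{2/3})$ qubits and requires $\tilde\Omega(b\sqrt M)$ qubits.*

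*Proof.* Suppose $S=\tilde O(b\sqrt M)$. Then the right side of Eq. (6) is $\tilde\Omega(b\sqrt M)$, which dominates $\kappa+m+b$. Therefore
$$G=\tilde\Omega(Mb^2/S),\qquad d\ge G/S=\tilde\Omega(Mb^2/S^2). \tag{11}$$
This proves (ii).

If $S\le b\sqrt M$, Eq. (11) gives $V\ge G=\tilde\Omega(b\sqrt M)$. Otherwise $V\ge S>b\sqrt M$. This proves the lower bounds in (i) and (iii). The upper bounds follow by taking the largest admissible $R$ in Theorem 1(a) and 1(b). ∎

### C. Necessity of stored qubits and feed-forward

The scheme keeps quantum states between queries, and it chooses gates from outcomes obtained during a query. If either ability is removed, the linear cost returns.

First, suppose that all qubits outside the port are reset before each query. In the proof of Theorem 2, the initial space is then one-dimensional, so the right side of Eq. (8) becomes zero. Taking $k=1$ gives $\kappa(G+1)+m+b\ge2Mb/3$.

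Second, suppose that the list of at most $G$ operations is fixed when the query starts, and that each basis address returns its record with probability at least $0.99$. Nayak's argument for random access codes [20] then applies. For the first query, let $Z$ consist of the list and of the at most $3G$ qubits outside the port that it touches, renamed in order of appearance. Any chosen record can be decoded from $Z$, so $I(W(x);Z)\ge0.9b$ by the Holevo bound and Fano's inequality. The records of a random table are independent, and so
$$0.9Mb\le\sum_xI(W(x);Z)\le I(W;Z)=O\big(G\log(G+m+b)\big).$$
This holds however many qubits are stored.

## V. Application: Local Training in Quantum Federated Learning

The schemes are exact and place no condition on what happens between queries, so they can replace the oracle in any algorithm. Taking the largest admissible $R$ in Theorem 1(b) gives the following statement.

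**Corollary 1.** *Suppose that an algorithm uses $s$ qubits, depth $d_0$, and $Q$ queries to a table with $n$ entries of $\operatorname{polylog}n$ bits. Then it can be run, with the same output distribution and no QRAM device, on $s+\tilde O(n^{2/3})$ qubits in depth $d_0+\tilde O(Q+n^{1/3})$, including the setup.*

In the framework of [1], a client holds $M$ samples with $D$ features. Its gradient algorithm queries the data, the labels and the current parameter vector. For accuracy parameter $\epsilon$, the running time reported there is $\tilde O(D/\epsilon^3)$ per iteration when all three are in QRAM. It is $\tilde O(D^2/\epsilon^3)$ when the parameters are kept out of QRAM. We take these counts as given, with tildes also hiding powers of $\log(D/\epsilon)$.

By Corollary 1, the three tables can be served by $\tilde O((MD)^{2/3})$ qubits. The data and labels are set up once. The tickets for the parameters are discarded and rebuilt after each model update, in depth $\tilde O(D^{1/3})$. Each iteration then has quantum depth $\tilde O(D/\epsilon^3)$, the better of the two bounds. Conventional lookup circuits of polylogarithmic depth would occupy $\tilde\Omega(MD)$ qubits.

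A client may instead load an entire sample in each query. With polylogarithmic precision, the record length is $b=\tilde\Theta(D)$. Whenever $D\ge\sqrt M$, Theorem 3(i) shows that the optimal volume of such a query is $\tilde\Theta(D\sqrt M)$.

These are savings in quantum resources. The controller still scans the data in every query, so they do not give an end-to-end speedup over classical gradient computation.

## VI. Conclusions

Fast coherent access to a classical table does not require a quantum memory as large as the table. For $M$ records of $b\ge\sqrt M$ bits, the spacetime volume of a query is $\tilde\Theta(b\sqrt M)$, a factor of about $\sqrt M$ below conventional circuits. With fewer qubits, the optimal depth is $\tilde\Theta(Mb^2/S^2)$. In particular, the factor of two in [14] is not a fundamental limit.

The bounds do not match for short records. For single bits, the number of qubits needed for polylogarithmic depth lies between $\tilde\Omega(N^{1/2})$ and $\tilde O(N^{2/3})$, and we have not determined the exponent. The construction also assumes unrestricted connectivity, and its logarithmic factors have not been optimized. It remains open whether the quantum volume and the classical work can be made polynomially sublinear at the same time.

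## Appendix A: Implementation of the Batched Lookup

We prove Lemma 1. Divide $T$ into $L/P$ blocks of $P$ entries. For one block, consider the function that maps addresses $y_1,\dots,y_K$ to the values $T(y_j)$, with value zero when $y_j$ lies outside the block. It is computed as follows.

(1) Form a list of $2P$ items, each carrying a key, a flag, a value and its original position. An entry $y$ of the block has key $y$, flag $0$ and value $T(y)$. Request $j$ has key $y_j$, flag $1$ and value zero. Pad the list with dummy requests.

(2) Sort by key and then by flag, using Batcher's network [21]. It has $O(\log^2 2P)$ layers of at most $P$ comparators. Equal keys are now adjacent, and a table entry precedes all requests for it.

(3) For $\ell=0,\dots,\log P$, update all items simultaneously. If the item $2^\ell$ positions earlier exists and has the same key, replace the current value by the bitwise OR of the two values. By induction, each item then holds the OR of the original values with its key among the $2^{\ell+1}$ positions ending at it. After the last step, every request has the required value.

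(4) Sort by original position and output the values of the requests.

This Boolean circuit has size $\tilde O(P\beta)$ and polylogarithmic depth. Reversible simulation adds its outputs to the $K$ targets and clears all ancillas. Process the blocks one after another on the same ancillas. Every address lies in exactly one block, so the result is $O_T^{\otimes K}$, with the stated costs. ∎

## Appendix B: An Example of Loading a Record

Let $R=C=2$, $b=1$ and $|\varphi\rangle=|0\rangle$, with rows $W_0=(0,1)$ and $W_1=(1,1)$. Suppose that the outcome is $z=(1,0)$. Eq. (3) gives $A_z=(0,1)$ and $B_z=(1,1)$. The surviving term for each address is as follows.

| $(p,q)$ | $\delta$ | $(y_0,y_1)$ | $F$ before $(B4)$ | $A_z(\delta)\oplus B_z(p)$ | $F$ after $(B4)$ |
|---|---|---|---|---|---|
| $(0,0)$ | 1 | $(1,1)$ | 0 | 0 | 0 |
| $(0,1)$ | 0 | $(1,0)$ | 0 | 1 | 1 |
| $(1,0)$ | 0 | $(1,0)$ | 0 | 1 | 1 |
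| $(1,1)$ | 1 | $(0,0)$ | 1 | 0 | 1 |

The last column equals $W_p(q)$, and all four terms have amplitude $1/2$.
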